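# Doubly Robust Estimation with Partial Interference in Large Groups: Equivalent Policies and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust (DR) estimators for partial interference weight each group by the inverse probability of its whole treatment vector. When treatment depends on individual covariates, these weights cannot correct a wrong outcome model unless the number of groups $k$ is exponential in the group size $N$. This paper considers settings where an individual affects others only through an unobserved binary state, such as being able to transmit an infection. The contact network and the dependence of the state on covariates are unknown, and outbreaks may be of any size. Every Bernoulli allocation policy is shown to have exactly the same effects as a policy obtained by fixing the random intercept of the propensity model. A DR estimator which locates that policy is proposed. Under a correct propensity model its error is of order $(N^{3/2}/k)^{1/2}$, uniformly along the effect curve, and no estimator has a better rate. With $r$ mixing classes, each having its own random intercept, the exponent $3/2$ becomes $1+r/2$. If treatment acts only on susceptibility, the curves can be estimated at a rate free of $N$. If the state may take three values, exponentially many groups are again necessary.

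## 1 Introduction

A vaccine may protect people who never receive it. Such dependence of one individual's outcome on the treatment of others is called interference (Cox, 1958), and partial interference when it is confined to known groups (Sobel, 2006). Hudgens and Halloran (2008) studied direct, indirect, total and overall effects in this setting. Tchetgen Tchetgen and VanderWeele (2012) gave inverse probability weighted estimators for observational studies.

Liu et al. (2019) constructed DR estimators of these effects and asked about their efficiency and their behavior with nonparametric working models. Park and Kang (2022) and Lee, Zeng and Hudgens (2025) answered these questions for groups of bounded size. Herd protection, however, operates in large groups. In their analysis of a cholera vaccine study, Liu et al. excluded groups of more than 100 people for computational reasons, keeping 14,589 of 121,982 individuals. There is also a statistical obstacle. A large group whose members choose treatment according to their covariates almost never resembles a group treated at random.

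Several responses to this difficulty are available. One is to change the estimand to a policy resembling the observed allocation (Papadogeorgou, Mealli and Zigler, 2019; Barkley et al., 2020). Another is to assume that only the proportion treated matters (Kilpatrick and Hudgens, 2021), or that spillover is additive (Zhang and Imai, 2023). A third uses infection times and assumes conditionally independent infection risks (Cai, Kenah and Crawford, 2021). Other constructions of weights under interference are given by He and Tchetgen Tchetgen (2026) and Loomba and Eckles (2026).

In this paper the original estimands are retained, and interference is assumed to pass through one unobserved binary state per individual. The main result, Propositions 3 and 5, gives the minimax error up to constants for all $k$ and $N$. In the usual random intercept model, the effect curves are uniformly estimable if and only if $k/N^{3/2}\to\infty$. To our knowledge, no earlier guarantee for these estimands is polynomial in $N$ when the network and the exposure summary are unknown and both outbreak size and the order of interactions are unrestricted.

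Several ingredients are borrowed. All-or-nothing protection and effective coverage are classical (Halloran, Longini and Struchiner, 2010), as is the random graph representation of epidemics (Kenah and Robins, 2007). Policies which set the intercept of a propensity model appear in Papadogeorgou et al. (2019). Derivatives of policy values are studied by Hu, Li and Wager (2022). Recovering an index from derivatives is the idea of Härdle and Stoker (1989).

Section 2 gives the assumptions and estimands, and Section 3 examines the existing DR estimator in large groups. New estimators are developed in Section 4 and lower bounds in Section 5. Limitations are discussed in Section 6. Proofs are collected in the Appendix.

## 2 Notation, Assumptions and Estimands

Suppose $k\ge2$ independent copies of $(C,X,A,Y)$ are observed, one for each group. A group has $n\le N$ members. Member $j$ has covariates $X_j\in\mathcal X$, treatment $A_j\in\{0,1\}$ and outcome $Y_j\in[0,1]$.

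The space $\mathcal X$ is arbitrary. It is partitioned into known *mixing classes* $\mathcal X_1,\dots,\mathcal X_r$, such as children and adults, and $1_g$ denotes the indicator of $\mathcal X_g$. The leading case is $r=1$. The group covariates $C$ include $n$ and the class of each member.

For a treatment vector $\mathbf a=(a_j,\mathbf a_{-j})$, let $Y_j(\mathbf a)$ be the potential outcome, and write
$$m_j(\mathbf a)=E\{Y_j(\mathbf a)\mid X,C\},\qquad f(\mathbf a)=\Pr(A=\mathbf a\mid X,C).$$

**Assumption 1.** $Y=Y(A)$, and each $Y(\mathbf a)$ is independent of $A$ given $(X,C)$.

**Assumption 2.** Given $C$, the $X_j$ are independent, and those in class $g$ have a distribution $F_g$ which does not depend on $C$.

**Assumption 3.** There are functions $s$ and $h_j$ with values in $[0,1]$ such that $s(1,x)\le s(0,x)$ and
$$m_j(\mathbf a)=\sum_{\mathbf u\in\{0,1\}^{n-1}}h_j(a_j,X_j,\mathbf u,C)\prod_{l\ne j}s(a_l,X_l)^{u_l}\{1-s(a_l,X_l)\}^{1-u_l}.\tag{1}$$

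In words, each member $l$ has an unobserved state $M_l$, equal to one with probability $s(a_l,X_l)$. Their treatment and covariates reach other members only through that state. The functions $s$ and $h_j$ are unknown and otherwise unrestricted, and outcomes within a group may be arbitrarily dependent.

Taking $s(a,x)=1-a$ allows any dependence on the treatments of others. In particular, Assumptions 2 and 3 are vacuous if class is the only individual covariate.

For an epidemic example, take an unobserved random directed graph on the members and an external source. Its distribution given $C$ is arbitrary, and it is otherwise independent of the members' characteristics and treatments. Households, superspreaders and shared water sources are therefore allowed. Each member independently draws whether they can be infected, would transmit and would fall ill, with joint probabilities depending on $(a_l,X_l)$. Let $M_l=1$ if $l$ can be infected and would transmit. Member $j$ is exposed exactly when a path from the source reaches $j$ through members in state one, so (1) holds.

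A policy $p:\mathcal X\to[0,1]$ treats members independently with probabilities $p(X_l)$. Let $\pi(\mathbf a;p)=\prod_l p(X_l)^{a_l}\{1-p(X_l)\}^{1-a_l}$, with the same notation for subvectors, and define
$$\mu_a(p)=E\Big\{n^{-1}\sum_j\sum_{\mathbf a_{-j}}m_j(a,\mathbf a_{-j})\,\pi(\mathbf a_{-j};p)\Big\}.$$
The constant policy $p\equiv\alpha$ gives the estimands of Liu et al., namely $\mu_{a\alpha}=\mu_a(\alpha)$ and $\mu_\alpha=\alpha\mu_{1\alpha}+(1-\alpha)\mu_{0\alpha}$. The direct, indirect, total and overall effects are, respectively,
$$\mu_{1\alpha}-\mu_{0\alpha},\qquad \mu_{0\alpha}-\mu_{0\alpha'},\qquad \mu_{1\alpha}-\mu_{0\alpha'},\qquad \mu_\alpha-\mu_{\alpha'}.$$
Hence it suffices to estimate $\mu_{a\alpha}$. Below, $a\in\{0,1\}$ is fixed and $\alpha$ lies in $\mathcal A=\{\alpha:|\operatorname{logit}\alpha|\le L\}$ for a fixed $L>0$.

## 3 The Bias Correction Estimator in Large Groups

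Let $\hat m_j(\mathbf a)\in[0,1]$ be any fitted outcome model. The fitted propensity model is a logistic model with one random intercept per class:
$$\hat f(\mathbf a)=\int_{\mathbb R^r}\pi(\mathbf a;p_t)\,q(t\mid C)\,dt,\qquad p_t=\sum_g1_g\,e_{t_g},\qquad e_b(x)=\operatorname{expit}\{\eta(x)+b\}.\tag{2}$$
Liu et al. use $r=1$, linear $\eta$ and normal $q$.

Both models are fitted on a separate sample, on which expectations are conditional. Neither is assumed correct. We require only that $|\eta|\le\bar\eta$ and that $q(t\mid C)\ge\underline q>0$ on $J^r$. Here $I=[-L-\bar\eta,L+\bar\eta]$, and $J$ is $I$ extended by one at each end.

The bias correction estimator of Liu et al., written for a general policy, is the sample average $\hat\mu_a(p)$ of
$$n^{-1}\sum_j\Big[\sum_{\mathbf a_{-j}}\hat m_j(a,\mathbf a_{-j})\pi(\mathbf a_{-j};p)+\frac{1(A_j=a)\pi(A_{-j};p)}{\hat f(A)}\{Y_j-\hat m_j(A)\}\Big].\tag{3}$$
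The first term alone gives the regression estimator $\hat\mu_a^{reg}(p)$.

Negative results will be stated for the following *reference design*. All groups have size $N$ and the same $C$, and each class has at least $N/(2r)$ members. The propensity score is known and equals (2), where $q$ is a nondegenerate normal density and $\eta$ is not $F_1$-almost surely constant. For this design, positive constants $K$ and $\kappa$ may depend on $(r,F_1,\dots,F_r,\eta,q,\alpha)$ but not on $k$ or $N$.

**Proposition 1.** *In the reference design, for any outcome distribution and any fitted outcome model,*
$$\Pr\{|\hat\mu_a(\alpha)-\hat\mu_a^{reg}(\alpha)|>e^{-\kappa N}\}\le Kke^{-\kappa N}.$$

Thus, unless $k$ is exponentially large, the estimator inherits the bias of the outcome model even when the propensity score is known.

## 4 Doubly Robust Estimators

### 4.1 An equivalent policy

Unlike the constant policy, the policies $p_t$ are well represented in the data when (2) is correct. Let $\Psi(t)=\mu_a(p_t)$.

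Let $\nu_g$ be the probability measure proportional to $\{s(0,x)-s(1,x)\}\,dF_g(x)$, with $\nu_g=F_g$ if that measure vanishes. Call $\int p\,d\nu_g$ the *effective coverage* of $p$ in class $g$, and put $c_g(b)=\int e_b\,d\nu_g$. Finally, define
$$\Gamma(t;v)=\frac{d}{dz}\mu_a(p_t+zv)\Big|_{z=0},\qquad v_{gb}=1_g(\alpha-e_b).$$

**Proposition 2.** *Under Assumptions 2 and 3:*

*(i) There is a polynomial $B$ such that $\mu_a(p)=B(\int p\,d\nu_1,\dots,\int p\,d\nu_r)$ for every policy $p$.*

*(ii) The equations $c_g(b_g^*)=\alpha$ have a unique solution $b^*\in I^r$, and $\mu_{a\alpha}=\Psi(b^*)$.*

*(iii) For $t\in I^r$ and $b\in I$,*
$$\Gamma(t;v_{gb})=\Gamma(t;1_g)\{\alpha-c_g(b)\}.\tag{4}$$

The equivalent policy $p_{b^*}$ generally does not have nominal coverage $\alpha$. Suppose $r=1$ and there are two equally common types, in which treatment lowers $s$ by $0.9$ and $0.3$. Treating them with probabilities $0.8$ and $0.2$ gives nominal coverage $0.5$, but reproduces the policy $\alpha=0.65$. An analysis based on the proportion treated would misplace the curve.

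Since $s$ is unknown and the states are never seen, $b^*$ must be estimated. Equation (4) provides an estimating equation which does not require estimating $s$.

### 4.2 Estimation with the policy located by spillover

Let $\hat\Gamma(t;v)$ be the derivative of $\hat\mu_a(p_t+zv)$ at $z=0$. It is obtained from (3), with $p=p_t$, by multiplying each factor $\pi(\mathbf a_{-j};p_t)$, including the one evaluated at $A_{-j}$, by
$$\sum_{l\ne j}v(X_l)\frac{a_l-p_t(X_l)}{p_t(X_l)\{1-p_t(X_l)\}}.\tag{5}$$
Divide the groups into two halves and proceed as follows.

**Step 1.** Using the first half, let $\hat t^{(g)}$ maximize $|\hat\Gamma(t;1_g)|$ over $I^r$, for each $g$.

**Step 2.** For a function $\gamma$ on $I^r$, define
$$\|\gamma\|_g=|\gamma(\hat t^{(g)})|+N^{1/8}\sup_\ell\Big|\int_\ell\gamma(t)\,dt_g\Big|,$$
where $\ell$ ranges over segments in $I^r$ parallel to axis $g$. Using the second half, let $\hat b_g$ minimize $\|\hat\Gamma(\cdot\,;v_{gb})\|_g$ over $b\in I$.

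**Step 3.** Let $\hat\mu^{DR}_{a\alpha}$ be $\hat\mu_a(p_{\hat b})$, computed from the second half and truncated to $[0,1]$.

The first term of $\|\cdot\|_g$ examines the point where spillover appears strongest. The second handles spillover too weak for that point to be found reliably.

Measure the errors of the working models by
$$H^2=E\sum_{\mathbf a}\{f(\mathbf a)^{1/2}-\hat f(\mathbf a)^{1/2}\}^2\le2,\qquad \epsilon=\sup_{j,\mathbf a,X,C}|\hat m_j(\mathbf a)-m_j(\mathbf a)|\le1,$$
and let
$$R(\delta)=\delta(1+\delta H)(k^{-1/2}+H\epsilon).$$

**Proposition 3.** *Under Assumptions 1–3, for all $k\ge2$ and $N\ge1$,*
$$E\sup_{\alpha\in\mathcal A}|\hat\mu^{DR}_{a\alpha}-\mu_{a\alpha}|\le K\,R\big(N^{(r+2)/4}\big),$$
*where $K$ depends only on $r$, $L$, $\bar\eta$ and $\underline q$.*

The effect curve may be flat, or it may have a sharp herd immunity threshold. The bound has three consequences.

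- If $H=O(k^{-1/2})$, the error is $O\{(N^{1+r/2}/k)^{1/2}\}$ whatever the outcome model.
- If $\epsilon=O(k^{-1/2})$, the error is $O\{(N^{2+r}/k)^{1/2}\}$ whatever the true propensity score. Double robustness therefore holds with polynomially many groups.
- For fixed $N$, the condition $H\epsilon=O(k^{-1/2})$ gives the parametric rate.

To interpret the first condition, suppose $f$ has the form (2) with components $(\eta^\circ,q^\circ)$. Squared Hellinger distance is subadditive over products and decreases on marginalizing, so
$$H^2\le\tfrac18E\sum_j\{\eta(X_j)-\eta^\circ(X_j)\}^2+2E\int(\sqrt q-\sqrt{q^\circ})^2dt.$$
Thus it suffices to estimate the slopes at the parametric rate in the number of individuals, and the intercept distribution at the parametric rate in the number of groups.

### 4.3 Estimation with the policy located by direct effects

If treatment and covariates act only on susceptibility, individuals' own outcomes are informative about $b^*$. The following assumption then holds in the epidemic example.

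**Assumption 4.** The function $h_j(a_j,X_j,\mathbf u,C)$ is nondecreasing in $\mathbf u$ and has the form $h_j^0(\mathbf u,C)+s(a_j,X_j)h_j^1(\mathbf u,C)$.

Define the weighted direct effect
$$D(v)=\int_{I^r}E\Big[n^{-1}\sum_jv(X_j)\sum_{\mathbf a_{-j}}\{m_j(1,\mathbf a_{-j})-m_j(0,\mathbf a_{-j})\}\pi(\mathbf a_{-j};p_t)\Big]dt.$$
Its estimator $\hat D(v)$ multiplies the $j$th term of $\hat\mu_1(p_t)-\hat\mu_0(p_t)$ by $v(X_j)$ and integrates over $t$.

Using the first half of the groups, let $\tilde b_g$ minimize $|\hat D(v_{gb})|$ over $I$. Partition $I^r$ into equal cubes of side $h\le1$. Using the second half, let $\tilde\mu_{a\alpha}$ be the average of $\hat\mu_a(p_t)$ over the cube containing $\tilde b$.

**Proposition 4.** *Suppose Assumptions 1–4 hold and $|D(1_g)|\ge d_0>0$ for each $g$. Then*
$$E\int_{\mathcal A}|\tilde\mu_{a\alpha}-\mu_{a\alpha}|\,d\alpha\le K\{h+R(h^{-r/2})\},$$
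*where $K$ depends only on $r$, $L$, $\bar\eta$, $\underline q$ and $d_0$.*

Group size does not enter this bound. For $r=1$ and $h\asymp k^{-1/3}$, the integrated error is $O(k^{-1/3})$ if $H=O(k^{-1/2})$, and $O(k^{-1/6})$ if $\epsilon=O(k^{-1/2})$.

## 5 Lower Bounds

The rate in Proposition 3 under a correct propensity model cannot be improved.

**Proposition 5.** *In the reference design,*
$$\kappa\min\Big\{1,\Big(\frac{N^{1+r/2}}k\Big)^{1/2}\Big\}\le\inf_{\hat\mu}\sup E|\hat\mu-\mu_{a\alpha}|\le K\min\Big\{1,\Big(\frac{N^{1+r/2}}k\Big)^{1/2}\Big\}.$$
*The infimum is over all estimators, and the supremum is over outcome distributions satisfying Assumptions 1 and 3. The same bounds hold for the direct effect.*

Informally, suppose risk changes abruptly over an interval of effective coverage of width $N^{-1/2}$. Only about $kN^{-r/2}$ groups lie near the equivalent policy, and each carries bounded information about $b^*$. Locating $b^*$ to within $N^{-1/2}$ takes about $N$ such groups.

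The restriction to two states is essential.

**Proposition 6.** *In the reference design, suppose the state in (1) may take three values. Then*
$$\inf_{\hat\mu}\sup E|\hat\mu-\mu_{a\alpha}|\ge\tfrac12-Kke^{-\kappa N},$$
*even if every outcome is nonincreasing in every treatment.*

## 6 Discussion

The random intercept in a group propensity model is usually treated as a nuisance. When interference passes through a binary state, it also supplies groups whose allocation is equivalent to the target policy. Finding those groups reduces the required number of groups from exponential in $N$ to order $N^{1+r/2}$, without network data or infection times.

Assumptions 2 and 3 are stronger than those of Liu et al. (2019), and Proposition 6 shows that some restriction is unavoidable. They exclude contact patterns related to individual covariates within a class, and covariate distributions which vary between groups. They also exclude, in general, leaky protection against repeated exposures.

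No limiting distribution has been derived here. When the curve is nearly flat, $b^*$ is poorly determined even though the effect is well estimated, so Wald intervals would need separate justification. Optimality is claimed only for the rate in Proposition 5. Finite sample performance remains to be studied.

## Appendix

Constants $K$ and $\kappa$ may change from line to line. Write $f_t(\mathbf a)=\pi(\mathbf a;p_t)$, and let $n_g$ be the size of class $g$.

### Two lemmas

**Lemma 1.** *Let $0\le d\le r$. The integral of $f_t(\mathbf a)/\hat f(\mathbf a)$ over any $d$ coordinates of $t\in I^r$ is at most $KN^{(r-d)/2}$, for all $\mathbf a$, $X$ and $C$.*

*Proof.* Factor $f_t(\mathbf a)=\prod_gf_g(t_g)$ by class. Then $\hat f(\mathbf a)\ge\underline q\prod_g\int_Jf_g$. The second derivative of $\log f_g$ is at least $-N/4$. Starting at $t_g\in I$ and moving a distance at most $N^{-1/2}$ in a direction of nonnegative slope, $\log f_g$ therefore falls by at most $1/8$. Hence
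$$f_g(t_g)\le e^{1/8}N^{1/2}\int_Jf_g.$$
Use this for the coordinates not integrated, and $\int_If_g\le\int_Jf_g$ for the others. ∎

The statistics in Section 4 have a common form. Let $\chi$ be a measure on $I^r$ of mass at most $K$. Let $\phi_{jt}(\mathbf a)$ be functions which may also depend on $(X,C)$. Suppose that, for some $\Lambda,\rho\ge1$,
$$\int f_t\,\chi(dt)\le K\Lambda\hat f,\qquad|\phi_{jt}|\le K\rho,\qquad\sum_{\mathbf a}\phi_{jt}^2f_t\le K\rho.$$
Put $Q_j=\int\phi_{jt}f_t\,\chi(dt)$, $\delta=(\Lambda\rho)^{1/2}$ and $\theta=E\{n^{-1}\sum_j\sum_{\mathbf a}Q_jm_j\}$. Let $\hat\theta$ be the average, over either half of the groups, of
$$\psi=n^{-1}\sum_j\Big[\sum_{\mathbf a}Q_j\hat m_j+\frac{Q_j(A)}{\hat f(A)}\{Y_j-\hat m_j(A)\}\Big].$$

**Lemma 2.** *(a) $E|\hat\theta-\theta|\le KR(\delta)$.*

*(b) Suppose $\delta\le k^{1/2}$. Consider a family of such statistics indexed by a bounded subset of $\mathbb R^{r+3}$, with $\psi$ Lipschitz in the index with constant $KN^{r+2}$. Then $E\sup|\hat\theta-\theta|\le K\log(2N)R(\delta)$.*

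*Proof.* Let $w=n^{-1}\sum_j|Q_j|/\hat f$, so that $w\le K\delta^2$. By Cauchy–Schwarz,
$$Q_j^2/\hat f\le K\Lambda\int\phi_{jt}^2f_t\,\chi(dt),$$
and hence $\sum_{\mathbf a}w^2\hat f\le K\delta^2$. It follows that $|\psi|\le K\delta+w(A)\le K\delta^2$. Since $f\le2\hat f+2(f^{1/2}-\hat f^{1/2})^2$,
$$E\psi^2\le K\delta^2(1+\delta H)^2.\tag{6}$$

By Assumption 1,
$$E\psi-\theta=E\Big\{n^{-1}\sum_j\sum_{\mathbf a}\frac{Q_j}{\hat f}(f-\hat f)(m_j-\hat m_j)\Big\}.$$
Also $|f-\hat f|\le2\hat f^{1/2}|f^{1/2}-\hat f^{1/2}|+(f^{1/2}-\hat f^{1/2})^2$. Another use of Cauchy–Schwarz gives
$$|E\psi-\theta|\le K\epsilon(\delta H+\delta^2H^2).\tag{7}$$
Part (a) follows from (6) and (7).

For (b) we use Lemma 19.36 of van der Vaart (1998). It states that, for functions bounded by $M$ with $L_2$ norms below $\tau$, the expected supremum of centered averages of $k$ observations is at most
$$K\{\mathcal Jk^{-1/2}+\mathcal J^2M/(\tau^2k)\},$$
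where $\mathcal J$ is the $L_2$ bracketing entropy integral up to $\tau$.

Take $M=K\delta^2$ and $\tau=K\delta(1+\delta H)\ge1$. A grid on the index set gives at most $(1+KN^{r+2}/x)^{r+3}$ brackets of size $x$, so $\mathcal J\le K\tau\{\log(2N)\}^{1/2}$. Since $\delta^2/k\le\delta k^{-1/2}$ and (7) holds throughout the family, (b) follows. ∎

### Proof of Proposition 1

Split $\mathcal X_1$ at a value of $\eta$ into a lower part $\mathcal X^-$ and an upper part $\mathcal X^+$, both of positive probability. Let $U^\pm$ be the number of untreated members in $\mathcal X^\pm$, divided by $n_1F_1(\mathcal X^\pm)$.

Given the random intercepts $t$, these variables have means $u^-(t_1)>u^+(t_1)$. The function
$$\max\{u^-(t_1)-(1-\alpha),\ (1-\alpha)-u^+(t_1)\}$$
is therefore positive. It is continuous and has positive limits at $\pm\infty$, so it is bounded below by some $2\tau>0$. Define
$$\mathcal E=\{U^-\le1-\alpha+\tau,\ U^+\ge1-\alpha-\tau\}.$$

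Let $P_j$ be the law under which member $j$ receives $a$ and the others follow policy $\alpha$. Under $P_j$ both means are $1-\alpha+O(1/N)$. Hoeffding's inequality gives
$$\Pr(\mathcal E)\le Ke^{-2\kappa N},\qquad P_j(\mathcal E^c)\le Ke^{-2\kappa N}.\tag{8}$$

With probability at least $1-Kke^{-2\kappa N}$, no observed group lies in $\mathcal E$. The second term of (3), multiplied by the indicator of $\mathcal E^c$, has expected absolute value at most $N^{-1}\sum_jP_j(\mathcal E^c)$. Markov's inequality completes the proof. ∎

### Proof of Proposition 2

Insert (1) into the definition of $\mu_a(p)$. Given $C$, sum over $a_l$ and integrate over $X_l$ for each $l\ne j$. For a member of class $g$, the corresponding factor becomes $\sigma_g^{u_l}(1-\sigma_g)^{1-u_l}$, where
$$\sigma_g=\int s(0,x)\,dF_g-\Big[\int\{s(0,x)-s(1,x)\}\,dF_g\Big]\int p\,d\nu_g.$$
This proves (i).

The function $c_g$ is continuous and strictly increasing, and
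$$\operatorname{expit}(b-\bar\eta)\le c_g(b)\le\operatorname{expit}(b+\bar\eta).$$
Thus $b^*$ exists in $I^r$ and is unique. By (i), $\Psi(b^*)=B(\alpha,\dots,\alpha)=\mu_{a\alpha}$, which proves (ii).

Put $\beta_g(t)=(\partial_gB)\{c_1(t_1),\dots,c_r(t_r)\}$. For bounded $v$ supported on $\mathcal X_g$, the chain rule gives $\Gamma(t;v)=\beta_g(t)\int v\,d\nu_g$. In particular $\Gamma(t;1_g)=\beta_g(t)$, and (iii) follows. ∎

### Proof of Proposition 3

Let $\lambda=N^{(r+2)/4}$ and $R=R(\lambda)$. If $\lambda>k^{1/2}$, then $R>1$ and there is nothing to prove. Assume $\lambda\le k^{1/2}$, and note that $R(\delta)\le(\delta/\lambda)R$ for $\delta\le\lambda$.

*Stochastic errors.* For $\hat\mu_a(p_t)$, take $\phi_{jt}=1(a_j=a)/\pi(a_j;p_t)$, which is bounded. For $\hat\Gamma(t;v)$ with $|v|\le1$, multiply this by (5). Under $f_t$, expression (5) is a sum of fewer than $N$ bounded, independent, centered terms. By Lemma 1, Lemma 2 applies with the following values.

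| Statistic | $\chi$ | $\Lambda$ | $\rho$ | $\delta$ |
|---|---|---|---|---|
| $\hat\mu_a(p_t)$ | point mass | $N^{r/2}$ | $1$ | $\lambda N^{-1/2}$ |
| $\hat\Gamma(t;v)$ | point mass | $N^{r/2}$ | $N$ | $\lambda$ |
| $\int_\ell\hat\Gamma(t;v)\,dt_g$ | length on $\ell$ | $N^{(r-1)/2}$ | $N$ | $\lambda N^{-1/4}$ |

Each summand is bounded by $K\lambda^2$. For $v=1_g$ or $v=v_{gb}$, its derivatives in $t$, $b$, $\alpha$ and the endpoints of $\ell$ are bounded by $KN\lambda^2\le KN^{r+2}$. Hence Lemma 2(b) applies. Define
$$\zeta_0=\sup_t|\hat\mu_a(p_t)-\Psi(t)|,\qquad \xi_g=\sup_t|\hat\Gamma(t;1_g)-\beta_g(t)|,$$
$$\zeta_g=\sup_{b,\alpha}\|\hat\Gamma(\cdot\,;v_{gb})-\Gamma(\cdot\,;v_{gb})\|_g,$$
where $\xi_g$ uses the first half of the groups and the others use the second. Lemma 2(b) gives
$$E\zeta_0\le K\log(2N)N^{-1/2}R,\qquad E\xi_g\le K\log(2N)R.$$
It also bounds the expectation of the segment term in $\zeta_g$ by $K\log(2N)N^{-1/8}R$.

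For the remaining term in $\zeta_g$, condition on the first half and put $\mathcal L(v)=(\hat\Gamma-\Gamma)(\hat t^{(g)};v)$. By linearity,
$$\sup_{b,\alpha}|\mathcal L(v_{gb})|\le|\mathcal L(1_g)|+|\mathcal L(1_ge_0)|+\int_I|\mathcal L(1_g\,\partial_be_b)|\,db.\tag{9}$$
The right side has expectation at most $KR$ by Lemma 2(a). Since $\log(2N)N^{-1/8}$ is bounded,
$$E(\zeta_0+\zeta_g+N^{-1/8}\xi_g)\le KR.\tag{10}$$

*Error from estimating the policy.* Fix $\alpha$ and let $d_g=|\alpha-c_g(\hat b_g)|$. By (4), $\Gamma(\cdot\,;v_{gb_g^*})=0$. Comparing the criterion in Step 2 at $\hat b_g$ and at $b_g^*$ therefore gives
$$d_g\|\beta_g\|_g\le2\zeta_g.\tag{11}$$

Move from $b^*$ to $\hat b$ one coordinate at a time. Let $\ell$ be the segment traversed in coordinate $g$. The absolute change in $\Psi$ along it is
$$\omega_g=\Big|\int_\ell\beta_g(t)c_g'(t_g)\,dt_g\Big|.$$
We bound $\omega_g$ in two ways.

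First, Step 1 implies $\sup|\beta_g|\le|\beta_g(\hat t^{(g)})|+2\xi_g$. Since $c_g$ is increasing, (11) gives
$$\omega_g\le d_g\sup|\beta_g|\le2\zeta_g+2\xi_gd_g.$$

Second, integrate by parts, using $|c_g'|\le1$ and $|c_g''|\le1$. This gives $\omega_g\le K\sup_{\ell'}|\int_{\ell'}\beta_g\,dt_g|$, so (11) implies
$$\omega_gd_g\le KN^{-1/8}\zeta_g.$$

Multiply the first inequality by $\omega_g$ and use the second:
$$\omega_g^2\le2\zeta_g\omega_g+KN^{-1/8}\xi_g\zeta_g.$$
Thus $\omega_g\le K(\zeta_g+N^{-1/8}\xi_g)$. By Proposition 2(ii),
$$|\hat\mu^{DR}_{a\alpha}-\mu_{a\alpha}|\le\zeta_0+K\sum_g(\zeta_g+N^{-1/8}\xi_g).$$
The right side does not depend on $\alpha$, and (10) completes the proof. ∎

### Proof of Proposition 4

By Assumption 4, $m_j(1,\mathbf a_{-j})-m_j(0,\mathbf a_{-j})$ equals $s(1,X_j)-s(0,X_j)$ times a function not involving $X_j$. Assumption 2 then gives
$$D(v_{gb})=D(1_g)\{\alpha-c_g(b)\}.$$

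Lemma 2 applies to $\hat D(v)$ with $\chi$ equal to Lebesgue measure on $I^r$ and $\phi_{jt}=v(X_j)(2a_j-1)/\pi(a_j;p_t)$. By Lemma 1 we may take $\delta=1$. The definition of $\tilde b_g$ implies
$$d_0|\alpha-c_g(\tilde b_g)|\le2\sup_{b,\alpha}|(\hat D-D)(v_{gb})|.$$
Let $\tau=h+\max_g\sup_\alpha|\alpha-c_g(\tilde b_g)|$. Applying (9) to $\hat D-D$ gives $E\tau\le h+KR(1)$.

Next condition on the first half. Lemma 2(a), with $\chi$ the uniform distribution on the selected cube and $\Lambda=h^{-r}$, applies to $\tilde\mu_{a\alpha}$. Its expected distance from the cube average of $\Psi$ is at most $KR(h^{-r/2})$.

By Assumptions 3 and 4, $B$ is nonincreasing in each coordinate on $[0,1]^r$. Let $\bar B(y)=B(y,\dots,y)\in[0,1]$, extended by its endpoint values outside $[0,1]$. Every $t$ in the selected cube satisfies $|c_g(t_g)-\alpha|\le\tau$ for all $g$. Therefore
$$|\Psi(t)-\mu_{a\alpha}|\le\bar B(\alpha-\tau)-\bar B(\alpha+\tau).$$
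The integral of the right side over $\alpha$ is at most $2\tau$. Since $R(1)\le R(h^{-r/2})$, the result follows. ∎

### Proof of Proposition 5

The upper bound is Proposition 3 with $\hat f=f$ and $\hat m_j=0$.

For the lower bound we use Le Cam's two-point inequality. If two sample distributions have total variation distance $\mathrm{TV}$ and targets a distance $\Delta$ apart, then every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ under one of them.

*Construction.* Let $b_g^\circ$ solve $\int e_b\,dF_g=\alpha$, and put $e=e_{b_1^\circ}$. For $a'\in\{0,1\}$ and $0\le\vartheta\le N^{-1/2}/8$, define
$$z(a',x)=1_1(x)\{a'-e(x)\}\{\alpha-e(x)\},\qquad s_\vartheta(a',x)=\tfrac34-\tfrac{a'}2+\vartheta z(a',x).$$
Then $|z|\le1$, $s_\vartheta\in[1/8,7/8]$ and $s_\vartheta(1,x)\le s_\vartheta(0,x)$. For both values of $a'$,
$$\int z(a',x)\,dF_1=\int(\alpha-e)^2dF_1=:z_0>0,\tag{12}$$
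because $\int(\alpha-e)\,dF_1=0$ and $\eta$ is not constant.

Draw the states independently with probabilities $s_\vartheta(a_l,X_l)$. Put $\sigma=3/4-\alpha/2$ and
$$T_g=N^{-1/2}\sum_{l\text{ in class }g}(M_l-\sigma).$$
Fix a smooth nondecreasing $\varphi:\mathbb R\to[0,1]$ whose derivative is positive on $[-5,5]$ and zero outside $[-6,6]$. Let all members share one Bernoulli outcome, with success probability
$$\tfrac14+\tfrac12\varphi(T_1)W,\qquad W=\prod_{g\ge2}1(|T_g|\le5).$$
Generate states and outcomes using independent uniform variables. Then Assumptions 1 and 3 hold.

Let $\nabla_l\ge0$ be the change in $\varphi(T_1)$ when the state of member $l$ of class 1 is switched from zero to one.

*Separation of the targets.* Give member $j$ treatment $a$ and let the others follow policy $\alpha$. The states are then independent. By (12), each state in class 1 has a mean with derivative $z_0$ in $\vartheta$. The derivative of the expected outcome is therefore
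$$\tfrac12z_0\,E(W)\sum_{l\text{ in class }1}E\nabla_l.$$

The sum of the class 1 states other than $M_l$ has variance at most $N/4$, and its mean is within $2+N^{1/2}/8$ of $n_1\sigma$. By Chebyshev's inequality, with probability at least $3/4$ both arguments of $\varphi$ in $\nabla_l$ lie in $[-5,5]$. Hence $E\nabla_l\ge\kappa N^{-1/2}$. Similarly, $E(W)\ge(3/4)^{r-1}$. Since $n_1\ge N/(2r)$,
$$\mu_{a\alpha}(\vartheta)-\mu_{a\alpha}(0)\ge\kappa N^{1/2}\vartheta.\tag{13}$$

*Closeness of the observed distributions.* Let $m_\vartheta$ be the success probability given $(X,A)$. Then
$$\partial_\vartheta m_\vartheta=\tfrac12E\Big\{W\sum_{l\text{ in class }1}z(A_l,X_l)\nabla_l\ \Big|\ X,A\Big\}.$$
By Taylor's theorem $\nabla_l=N^{-1/2}\varphi'(T_1)+O(N^{-1})$, and $\nabla_l=0$ when $|T_1|>7$. The quantity in braces is thus bounded in absolute value by
$$K\Big\{1+N^{-1/2}\Big|\sum_lz(A_l,X_l)\Big|\Big\}\,1\Big(\max_g|T_g|\le7\Big).\tag{14}$$

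Condition on the random intercepts $t$, and let $y_g=|\int e_{t_g}dF_g-\alpha|$. Since $e_{t_1}-e$ has constant sign, a member of class 1 satisfies
$$|E\{z(A_l,X_l)\mid t\}|=\Big|\int(e_{t_1}-e)(\alpha-e)\,dF_1\Big|\le y_1.$$
This has two consequences. The factor in braces in (14) has conditional fourth moment at most $K(1+Ny_1^2)^2$. Also, the mean state in class $g$ differs from $\sigma$ by at least $3y_g/8$.

The classes are independent given $t$, so Hoeffding's inequality gives
$$\Pr\Big(\max_g|T_g|\le7\ \Big|\ t\Big)\le K\exp\Big(-\kappa N\sum_gy_g^2\Big).$$
Apply Jensen's inequality and Cauchy–Schwarz to (14). After reducing $\kappa$ to absorb the factor $1+Ny_1^2$,
$$E\{(\partial_\vartheta m_\vartheta)^2\mid t\}\le K\exp\Big(-\kappa N\sum_gy_g^2\Big).$$
Now $y_g\ge\kappa\min(1,|t_g-b_g^\circ|)$ and $q$ is bounded. Integrating over $t$ yields $E(\partial_\vartheta m_\vartheta)^2\le KN^{-r/2}$, uniformly in $\vartheta$.

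The law of $(X,A)$ does not depend on $\vartheta$, and $m_\vartheta\in[1/4,3/4]$. The Kullback–Leibler divergence between the samples at $\vartheta$ and at zero is therefore at most
$$\tfrac{16}3\,k\,E(m_\vartheta-m_0)^2\le Kk\vartheta^2N^{-r/2}.$$
Take $\vartheta$ to be a sufficiently small constant times $\min(N^{-1/2},N^{r/4}k^{-1/2})$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (13) gives the lower bound.

For the direct effect, multiply the outcome of member $j$ by $1-a_j$. The new data are a function of the old data, while $\mu_{0\alpha}$ is unchanged and $\mu_{1\alpha}=0$. The same bound follows. ∎

### Proof of Proposition 6

Use the notation from the proof of Proposition 1. Let the state be 1 for an untreated member in $\mathcal X^-$, 2 for an untreated member in $\mathcal X^+$, and 0 otherwise. Then $U^-$ and $U^+$ are functions of the states.

Consider two models, in which every member's outcome is, respectively,
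$$1(U^+\ge1-\alpha-\tau)\qquad\text{and}\qquad1(U^+\ge1-\alpha-\tau)\,1(U^->1-\alpha+\tau).$$
Both outcomes are nonincreasing in every treatment, and they differ exactly on $\mathcal E$. By (8), the targets differ by at least $1-Ke^{-2\kappa N}$, while the samples have total variation distance at most $Kke^{-2\kappa N}$. The two-point inequality completes the proof. ∎
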